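# Minimax Classification with 0-1 Loss via One Least-Squares Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) have the smallest worst-case error probability over all distributions that satisfy given expectation constraints. The main theorem of Mazuelas, Zanoni, and Pérez (2020) obtains these classifiers, and their worst-case error, from a convex optimization problem. Existing proofs leave the difficult half of that theorem to Lagrange or Fenchel duality. This paper gives a short proof of the full theorem from first principles. The proof picks a distribution that violates the desired inequalities as little as possible in the least-squares sense. A nonzero residual, added to the optimal solution, would give a better solution, so the residual is zero. The argument invokes no minimax, duality, or separation theorem, and it needs no induction, limit of approximate solutions, or case analysis.

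## 1 Introduction

Supervised classification seeks rules with small error probability under a distribution that is known only through samples. Robust methods replace that distribution by an uncertainty set and minimize the largest expected loss over the set. For 0-1 loss, this approach was developed in [2, 3, 4] with uncertainty sets that fix the marginal of the instances. Mazuelas, Zanoni, and Pérez [1] kept only interval constraints on the expectation of a feature mapping, so that the set can contain the true distribution. Their Theorem 1 determines the resulting minimax rules and the minimax risk.

Existing proofs rest on convex duality. The proof in [1] computes a dual norm and a conjugate function, introduces an auxiliary game, applies the minimax theorem twice, and uses strong Lagrange duality. The duality approach is extended to other losses in [5]. The most direct earlier route appears to be that of Mazuelas, Romero, and Grünwald [6], also followed in [7]. It applies Fenchel duality to the worst-case loss of each fixed rule and then eliminates the rule. The elimination is elementary, and the difficulty stays inside the duality theorem.

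This paper keeps the elimination and replaces the duality theorem by one derivative and the addition of two inequalities. The contributions are the following.

- A self-contained proof of Theorem 1 of [1], with unchanged hypotheses and conclusions (Theorem 1 in Section 2, proved in Appendix A).
- Derivations, by the same calculation, of the tight performance bounds of [1] and of the min-max interchange that [1] takes from the literature (Theorems 2 and 3 in Section 3).

The statements are known, and the contribution lies in their proof. The remarks after Theorem 1 compare it with earlier proofs and credit its ingredients.

*Notation:* $\Delta(\mathcal Z)$ is the simplex of probability distributions on a finite set $\mathcal Z$, and $\mathbb E_{\mathrm p}$ is expectation under $\mathrm p$. For vectors, $\preceq$, $\succeq$, and the positive part $(\cdot)_+$ act componentwise, $\|\cdot\|$ is the Euclidean norm, and $(\mathbf u,\mathbf v)$ is concatenation.

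## 2 Minimax-risk classification

This section fixes the setting, states the theorem, and discusses the proof.

### 2.1 Problem formulation

Let $\mathcal X$ and $\mathcal Y$ be nonempty finite sets of instances and labels. A classification rule $\mathrm h$ gives a distribution $\mathrm h(\cdot|x)\in\Delta(\mathcal Y)$ for each $x\in\mathcal X$. The set $T(\mathcal X,\mathcal Y)$ of all rules is convex. The expected 0-1 loss of $\mathrm h$ under $\mathrm p\in\Delta(\mathcal X\times\mathcal Y)$ is
$$\ell(\mathrm h,\mathrm p)=\mathbb E_{\mathrm p}\{1-\mathrm h(y|x)\}.$$
A feature mapping $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ and vectors $\mathbf a,\mathbf b\in\mathbb R^m$ define the uncertainty set and the minimax risk
$$\mathcal U^{\mathbf a,\mathbf b}=\{\mathrm p\in\Delta(\mathcal X\times\mathcal Y):\ \mathbf a\preceq\mathbb E_{\mathrm p}\Phi\preceq\mathbf b\},\qquad
R^{\mathbf a,\mathbf b}=\min_{\mathrm h\in T(\mathcal X,\mathcal Y)}\ \max_{\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}}\ell(\mathrm h,\mathrm p).$$

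### 2.2 Learning MRCs

The next result is the main theorem of [1], with the mixed norm in its constraint written out.

**Theorem 1.** Suppose that $\mathcal U^{\mathbf a,\mathbf b}\ne\emptyset$ and that $\boldsymbol\mu_a^*,\boldsymbol\mu_b^*,\nu^*$ solve
$$\begin{aligned}
\min_{\boldsymbol\mu_a,\boldsymbol\mu_b\in\mathbb R^m,\ \nu\in\mathbb R}\quad&\mathbf b^{\mathrm T}\boldsymbol\mu_b-\mathbf a^{\mathrm T}\boldsymbol\mu_a-\nu\\
\text{s.t.}\quad&\sum_{y\in\mathcal Y}\big(\Phi(x,y)^{\mathrm T}(\boldsymbol\mu_a-\boldsymbol\mu_b)+\nu+1\big)_+\le1\quad\text{for all }x\in\mathcal X,\\
&\boldsymbol\mu_a,\boldsymbol\mu_b\succeq\mathbf 0.
\end{aligned}\tag{1}$$
Then every rule $\mathrm h^*\in T(\mathcal X,\mathcal Y)$ with
$$\mathrm h^*(y|x)\ge\Phi(x,y)^{\mathrm T}(\boldsymbol\mu_a^*-\boldsymbol\mu_b^*)+\nu^*+1\quad\text{for all }x,y\tag{2}$$
minimizes $\max_{\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}}\ell(\mathrm h,\mathrm p)$ over $\mathrm h\in T(\mathcal X,\mathcal Y)$. Such rules exist, and
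$$R^{\mathbf a,\mathbf b}=\mathbf b^{\mathrm T}\boldsymbol\mu_b^*-\mathbf a^{\mathrm T}\boldsymbol\mu_a^*-\nu^*.\tag{3}$$

*Proof.* Given in Appendix A. ∎

Let $v^*$ be the optimal value of (1). Averaging (2) shows that the loss of $\mathrm h^*$ is at most $v^*$ on the uncertainty set. The difficult half is to find, for any rule $\mathrm h$, a distribution in that set under which $\mathrm h$ has loss at least $v^*$. Appendix A shows that every minimizer over the whole simplex of
$$\|(\mathbf a-\mathbb E_{\mathrm p}\Phi)_+\|^2+\|(\mathbb E_{\mathrm p}\Phi-\mathbf b)_+\|^2+\big(v^*-\ell(\mathrm h,\mathrm p)\big)_+^2$$
is such a distribution. Only two facts from analysis are used: a continuous function on a simplex has a minimizer, and $s\mapsto(s_+)^2$ has derivative $2s_+$. Point estimates $\mathbf a=\mathbf b$, linearly dependent features, and uncertainty sets on the boundary of the simplex need no separate treatment.

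**Comparison with earlier proofs.** Relative to [1], the proof removes both auxiliary lemmas, the auxiliary game, both uses of the minimax theorem, and Lagrange duality. With [6] it shares the elimination of the rule and the easy upper bound.

For the lower bound, [6] uses strong duality for every fixed rule. That approach also covers infinite instance sets under regularity conditions, which lie outside Theorem 1. For finite sets, linear programming duality suffices, and the route is brief if that theorem is taken for granted. A complete proof along the standard lines has to establish Farkas' lemma, apply it, and then distinguish whether the multiplier of the objective vanishes (see [8, Section 3]). Using strict separation in place of Farkas' lemma still requires proving separation and excluding a zero multiplier.

Appendix A avoids these stages by using the optimal solution that the theorem already supplies. It does not construct a dual solution for $\mathrm h$, which would require dividing by a multiplier $\gamma\geq 0$. It adds the residual to the given solution and divides by $1+\gamma$, which is always positive.

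Some argument of this strength is unavoidable. Appendix D shows that Theorem 1, together with the attainment of minima in linear programs, gives Ville's theorem of the alternative in a few lines. Ville's theorem in turn gives the minimax theorem for matrix games [8, Proposition 4]. For this reason the proof of a cited minimax or duality theorem is counted in the comparison above.

**Origin of the ingredients.** Reading multipliers from a least-squares residual is classical. It underlies the nearest-point argument of von Neumann and Morgenstern [9], Dax's proof of Farkas' lemma [10], and the treatment of Gordan's theorem by Contesse, Hiriart-Urruty, and Penot [11]. Improving a supposedly optimal strategy by mixing appears in Loomis' proof of the minimax theorem [12]. Adding positive parts and renormalizing is familiar from Nash's map [13]. What is offered here is their combination into a single step that proves Theorem 1 directly.

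## 3 Performance guarantees

This section records two more results that follow from the same calculation. Neither is used in the proof of Theorem 1.

### 3.1 Tight performance bounds

The first is Theorem 2 of [1]. For $q:\mathcal X\times\mathcal Y\to\mathbb R$, let
$$\kappa^{\mathbf a,\mathbf b}(q)=\min\big\{\mathbf b^{\mathrm T}\boldsymbol\mu_b-\mathbf a^{\mathrm T}\boldsymbol\mu_a-\nu:\ \boldsymbol\mu_a,\boldsymbol\mu_b\succeq\mathbf 0,\ \ \Phi(x,y)^{\mathrm T}(\boldsymbol\mu_a-\boldsymbol\mu_b)+\nu\le q(x,y)\ \ \forall x,y\big\}.\tag{4}$$

**Theorem 2.** If $\mathcal U^{\mathbf a,\mathbf b}\neq\emptyset$, then $\kappa^{\mathbf a,\mathbf b}(q)=\max_{\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}}\mathbb E_{\mathrm p}\{-q\}$. In particular, the smallest and largest expected losses of a rule $\mathrm h$ over $\mathcal U^{\mathbf a,\mathbf b}$ are $-\kappa^{\mathbf a,\mathbf b}(1-\mathrm h)$ and $\kappa^{\mathbf a,\mathbf b}(\mathrm h-1)$.

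*Proof.* Given in Appendix B. ∎

In [1], this result takes a second conjugate function and a second Lagrange dual. The finite-sample bounds of [1] are deduced there from Theorems 1 and 2 and Hoeffding's inequality, and that deduction is unaffected.

### 3.2 Least favorable distributions

The distribution found in Appendix A may depend on the rule. Treating all deterministic rules at once removes this dependence.

**Theorem 3.** Under the hypotheses of Theorem 1, some $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$ satisfies $\ell(\mathrm h,\mathrm p)\ge R^{\mathbf a,\mathbf b}$ for every rule $\mathrm h$. Consequently,
$$R^{\mathbf a,\mathbf b}=\max_{\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}}\ \min_{\mathrm h\in T(\mathcal X,\mathcal Y)}\ell(\mathrm h,\mathrm p).$$

*Proof.* Given in Appendix C. ∎

This identity is the maximum entropy description of MRCs. It is obtained in [1, 5] by citing a minimax theorem.

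## 4 Conclusion

The characterization of MRCs with 0-1 loss follows from one pointwise inequality. Averaging that inequality gives the upper bound on the minimax risk. Adding to it the first-order condition of a least-squares problem gives the lower bound. The same calculation yields the tight performance bounds and a least favorable distribution.

# Appendices

## A Proof of Theorem 1

**Rewriting the constraint.** Put $\mathbf g=(\Phi-\mathbf a,\ \mathbf b-\Phi)$, so that $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$ if and only if $\mathbb E_{\mathrm p}\mathbf g\succeq\mathbf 0$. In (1), use as variables $\mathbf w=(\boldsymbol\mu_a,\boldsymbol\mu_b)\succeq\mathbf 0$ and the objective $v=\mathbf b^{\mathrm T}\boldsymbol\mu_b-\mathbf a^{\mathrm T}\boldsymbol\mu_a-\nu$. Then $\Phi^{\mathrm T}(\boldsymbol\mu_a-\boldsymbol\mu_b)+\nu=\mathbf w^{\mathrm T}\mathbf g-v$.

A vector lies below some probability vector exactly when its positive parts sum to at most 1. Hence $(\mathbf w,v)$ with $\mathbf w\succeq\mathbf 0$ is feasible in (1) exactly when some rule $\mathrm h$ satisfies
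$$1-\mathrm h+\mathbf w^{\mathrm T}\mathbf g\le v\quad\text{on }\mathcal X\times\mathcal Y.\tag{5}$$
Condition (2) is (5) for $(\mathrm h^*,\mathbf w^*,v^*)$. So rules satisfying (2) exist. Let $\mathrm h^*$ be any of them.

**Upper bound.** Taking expectations in (5) gives $\ell(\mathrm h^*,\mathrm p)\le v^*$ for every $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$.

**Lower bound.** Fix any rule $\mathrm h$ and put $\mathbf f=(-\mathbf g,\ v^*-1+\mathrm h)$. Choose $\mathrm p$ minimizing $\|(\mathbb E_{\mathrm p}\mathbf f)_+\|^2$ over $\Delta(\mathcal X\times\mathcal Y)$, and let $\mathbf r=(\mathbb E_{\mathrm p}\mathbf f)_+$. The derivative of this objective at $\mathrm p$, along the segment toward the point mass at $(x,y)$, is $2\,\mathbf r^{\mathrm T}(\mathbf f(x,y)-\mathbb E_{\mathrm p}\mathbf f)$. It is nonnegative by minimality, so
$$\mathbf r^{\mathrm T}\mathbf f(x,y)\ \ge\ \mathbf r^{\mathrm T}\mathbb E_{\mathrm p}\mathbf f=\|\mathbf r\|^2\quad\text{for all }x,y.\tag{6}$$
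Write $\mathbf r=(\mathbf u,\gamma)$ with $\mathbf u\succeq\mathbf 0$ in $\mathbb R^{2m}$ and $\gamma\ge0$. Then (6) reads
$$\gamma(1-\mathrm h)+\mathbf u^{\mathrm T}\mathbf g\le\gamma v^*-\|\mathbf r\|^2.$$
Add (5) for $(\mathrm h^*,\mathbf w^*,v^*)$ and divide by $1+\gamma$:
$$1-\frac{\mathrm h^*+\gamma\mathrm h}{1+\gamma}+\left(\frac{\mathbf w^*+\mathbf u}{1+\gamma}\right)^{\mathrm T}\mathbf g\ \le\ v^*-\frac{\|\mathbf r\|^2}{1+\gamma}.$$
This is again an instance of (5), because a mixture of two rules is a rule. Since $v^*$ is the least feasible value, $\mathbf r=\mathbf 0$. Thus $\mathbb E_{\mathrm p}\mathbf f\preceq\mathbf 0$, which says that $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$ and $\ell(\mathrm h,\mathrm p)\ge v^*$.

Every rule therefore has worst-case loss at least $v^*$, and $\mathrm h^*$ has worst-case loss at most $v^*$. So $\mathrm h^*$ is minimax and $R^{\mathbf a,\mathbf b}=v^*$, which is (3). ∎

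## B Proof of Theorem 2

Unlike Theorem 1, this statement does not supply an optimal solution. Its existence comes from the standard fact that a linear function bounded below on a nonempty polyhedron attains its minimum there [14, Chapter 2].

In the variables of Appendix A, problem (4) minimizes $v$ subject to $\mathbf w\succeq\mathbf 0$ and
$$-q+\mathbf w^{\mathrm T}\mathbf g\le v\quad\text{on }\mathcal X\times\mathcal Y.\tag{7}$$
It is feasible with $\mathbf w=\mathbf 0$ and large $v$. Taking expectations in (7) gives $\mathbb E_{\mathrm p}\{-q\}\le v$ for every $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$. Hence a solution $(\mathbf w^*,v^*)$ exists, and $v^*\ge\max_{\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}}\mathbb E_{\mathrm p}\{-q\}$.

The derivation of (6) holds for any vector-valued $\mathbf f$. Apply it to $\mathbf f=(-\mathbf g,\ v^*+q)$, with minimizer $\mathrm p$ and residual $\mathbf r=(\mathbf u,\gamma)$, to obtain
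$$-\gamma q+\mathbf u^{\mathrm T}\mathbf g\le\gamma v^*-\|\mathbf r\|^2.$$
Adding (7) for $(\mathbf w^*,v^*)$ and dividing by $1+\gamma$ gives a feasible point of value $v^*-\|\mathbf r\|^2/(1+\gamma)$. So $\mathbf r=\mathbf 0$, that is, $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$ and $\mathbb E_{\mathrm p}\{-q\}\ge v^*$. The choices $q=1-\mathrm h$ and $q=\mathrm h-1$ give the last assertion. ∎

## C Proof of Theorem 3

Keep $\mathrm h^*,\mathbf w^*,v^*$ from Appendix A, and list the deterministic rules as $\mathrm h_1,\dots,\mathrm h_N$. Apply (6) to
$$\mathbf f=(-\mathbf g,\ v^*-1+\mathrm h_1,\ \dots,\ v^*-1+\mathrm h_N),$$
with minimizer $\mathrm p$ and residual $\mathbf r=(\mathbf u,\gamma_1,\dots,\gamma_N)$. For $\gamma=\sum_j\gamma_j$, this gives
$$\sum_j\gamma_j(1-\mathrm h_j)+\mathbf u^{\mathrm T}\mathbf g\le\gamma v^*-\|\mathbf r\|^2.$$
Adding (5) for $(\mathrm h^*,\mathbf w^*,v^*)$ and dividing by $1+\gamma$ shows that (5) holds for
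$$\left(\frac{\mathrm h^*+\sum_j\gamma_j\mathrm h_j}{1+\gamma},\ \ \frac{\mathbf w^*+\mathbf u}{1+\gamma},\ \ v^*-\frac{\|\mathbf r\|^2}{1+\gamma}\right).$$
So $\mathbf r=\mathbf 0$, that is, $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$ and $\ell(\mathrm h_j,\mathrm p)\ge v^*$ for all $j$.

The smallest loss under $\mathrm p$ is attained by a deterministic rule, namely one that selects a most probable label for each instance. Hence $\min_{\mathrm h}\ell(\mathrm h,\mathrm p)\ge v^*=R^{\mathbf a,\mathbf b}$. Conversely, every $\mathrm p'\in\mathcal U^{\mathbf a,\mathbf b}$ has $\min_{\mathrm h}\ell(\mathrm h,\mathrm p')\le\ell(\mathrm h^*,\mathrm p')\le v^*$. ∎

## D Ville's theorem from Theorem 1

This appendix supports only the comparison in Section 2.2. Ville's theorem states that if no convex combination of $\mathbf c_1,\dots,\mathbf c_n\in\mathbb R^k$ is $\preceq\mathbf 0$, then some $\mathbf z\succeq\mathbf 0$ has $\mathbf z^{\mathrm T}\mathbf c_i>0$ for all $i$.

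Given such vectors, take $\mathcal X=\{0,1,\dots,n\}$, $\mathcal Y=\{1,2\}$, and
$$\Phi(0,1)=(\mathbf 0,0),\qquad\Phi(0,2)=(\mathbf 0,1),\qquad\Phi(i,y)=(\mathbf c_i,0)\quad\text{for }i\ge1.$$
Let $\mathbf b=\mathbf 0$, and let $\mathbf a$ be the componentwise minimum of $\Phi$. By the hypothesis on the $\mathbf c_i$, the uncertainty set consists of the point mass at $(0,1)$, so $R^{\mathbf a,\mathbf b}=0$.

In the form (5), problem (1) is a feasible linear program in $(\mathrm h,\mathbf w,v)$ that is bounded below by 0. It therefore has a solution, and Theorem 1 gives $v^*=0$. Since $\Phi-\mathbf a\succeq\mathbf 0$, inequality (5) yields
$$\Phi(i,y)^{\mathrm T}\boldsymbol\mu_b^*\ge1-\mathrm h^*(y|i).$$
Averaging over the two labels shows that the first $k$ components of $\boldsymbol\mu_b^*$ form a vector $\mathbf z\succeq\mathbf 0$ with $\mathbf z^{\mathrm T}\mathbf c_i\ge1/2$ for all $i\geq 1$. ∎
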